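# MAXIMUM ENTROPY RECONSTRUCTION WITH AUTONOMOUS CONVEX INTEGRANDS: REMOVING THE SINGULAR PART OF THE MULTIPLIER

Claude

*Autonomous unpublished manuscript*

Borwein, Lewis and Noll showed that minimizing a convex integral $\int\phi(x,x')$ under moment constraints leads to a dual program over functions of bounded variation. We prove that, under their hypotheses, this program always has an absolutely continuous solution, even if the optimal density touches its bounds. On Lipschitz domains in $\mathbb R^d$, for integrands that place no constraint on the gradient, every Lagrange multiplier of the moment constraints extends to a dual solution with integrable divergence. No smoothness or strict convexity is needed. For finite superlinear Csiszár integrands, and moments of a positive density that include its mass, we obtain positivity of the solution and an attained dual of Riccati type in every dimension.

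**1. Introduction.** We consider the recovery of a scalar density $x$ on a domain $\Omega\subset\mathbb R^d$ from finitely many measurements

$$(Ax)_i=\int_\Omega a_i(t)x(t)\,dt=b_i,\qquad i=1,\dots,N,$$

by means of the program

$$(P)\qquad \text{minimize}\quad I_\phi(x)=\int_\Omega\phi(x,\nabla x)\,dt\quad\text{subject to}\quad Ax=b.$$

Here $\phi$ is jointly convex, does not depend on $t$, and may take the value $+\infty$. The model case is the Fisher integrand $|\nabla x|^2/x$. The domain of $\phi$ confines $x$ to an interval with ends $m$ and $M$, usually $m=0$ and $M=+\infty$.

For $d=1$ the duality theory of $(P)$ is due to Borwein, Lewis and Noll (1996), cited below as BLN. Their dual variable $w$ has bounded variation, and the dual objective in their Theorem 3.3 involves its singular part. They eliminate this part when $x$ has no bounds or the solution avoids them (their Propositions 4.1 and 4.2), and in particular examples by separate arguments.

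Our main result, Theorem 3.1, shows that the singular part is never needed. For $d=1$ it covers every integrand and all data admitted by the constraint qualification of BLN (Corollary 4.1). For $d\ge2$ it holds whenever $\phi$ is finite on $(m,M)\times\mathbb R^d$ and the moment constraints have a Lagrange multiplier. The only measure left in the dual is a boundary flux, which can be taken to vanish if $\phi(\xi,\cdot)$ is minimal at $0$ for every $\xi$. Theorem 3.2 adds a pointwise estimate on the contact set. In §4 we also determine when the restricted dual of BLN has the value they expected, and extend their results on Csiszár integrands to several variables.

Multipliers of bounded variation are the standard outcome for convex problems with state constraints; see Rockafellar (1972) and Pennanen and Perkkiö (2014). Better regularity was obtained by Hager (1979) for smooth, strongly convex problems, and by Frankowska (2006) for Hamiltonians whose momentum derivative is strictly monotone in normal directions. These results allow vector states and time dependence, which ours do not. They do not apply to a general convex $\phi$, where some optimal $w$ really are singular (Example 5.1) and a selection must be made. In several variables, Euler–Lagrange conditions without upper growth assumptions are due to Degiovanni and Marzocchi (2009) and Koch and Kristensen (2022). The latter treat essentially smooth integrands of the gradient, and express constraints through a variational inequality.

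The closest work in method is the inequality of Lewy and Stampacchia (1970), in the abstract form of Gigli and Mosconi (2015). Lemma 3.3 adapts their truncation argument. That argument bounds a subgradient of the whole functional. It does not represent the subgradient by integrable selections of $\partial\phi$, and when the constraint is built into $\phi$ a singular measure can reappear in such a representation. The new step is to choose the reaction to the bounds with the largest possible total mass, which leaves no room for a further singular reaction.

**Notation.** The set $\Omega$ is bounded, open, connected and Lipschitz, with closure $T$, outer normal $n$ and surface measure $dS$. For $d=1$ we take $T=[0,1]$. Program $(P)$ is posed in $\mathscr A=W^{1,1}(\Omega)\cap L^\infty(\Omega)$, which for $d=1$ is the space of absolutely continuous functions. Its value is $V(P)$. We assume $a_i\in L^\infty(\Omega)$ and write $A^t\lambda=\sum\lambda_ia_i$.

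The function $\phi:\mathbb R\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, with conjugate $\phi^*$. The numbers $m$ and $M$ are the infimum and supremum of $\xi$ over $(\xi,\eta)\in\operatorname{dom}\phi$. We put $\mathscr D=C^1(T)\cap\operatorname{dom}I_\phi$ and

$$E(x;p,w)=\phi(x,\nabla x)+\phi^*(p,w)-px-w\cdot\nabla x\ \ge0 .$$

Measures are finite Borel measures on $T$. Positive and negative parts are both nonnegative, and $0\cdot\infty=0$.

**2. Approximation and weak duality.** Throughout, we assume one of the following.

**(H1)** $m<M$, and $\phi$ is finite on $(m,M)\times\mathbb R^d$.

**(H2)** $d=1$, and some $\hat x\in C^1(T)$ has $(\hat x(t),\hat x'(t))\in\operatorname{int}\operatorname{dom}\phi$ for all $t\in T$.

Under (H1), $\hat x$ denotes any constant in $(m,M)$. Some statements also use

**(S)** $\phi(\xi,0)\le\phi(\xi,\eta)$ for all $\xi,\eta$.

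Let $L(x;\lambda)=I_\phi(x)+\langle\lambda,Ax-b\rangle$. If $V(P)$ is finite, we call $\lambda$ a *multiplier* when $\inf_{\mathscr A}L(\cdot\,;\lambda)=V(P)$. A multiplier exists under

$$(CQ_1)\qquad b\in\operatorname{ri}A(\operatorname{dom}I_\phi),$$

because the convex value function is then subdifferentiable at $b$ (Rockafellar 1970, Theorems 7.2 and 23.4).

DEFINITION 2.1. The space $\mathscr W$ consists of the fields $w\in L^1(\Omega;\mathbb R^d)$ with $\operatorname{div}w\in L^1(\Omega)$ for which a measure $\gamma_w$ on $\partial\Omega$ satisfies

$$\int_\Omega (w\cdot\nabla h+h\operatorname{div}w)\,dt=\langle\gamma_w,h\rangle,\qquad h\in C^1(T).$$

For $d=1$ we have $\mathscr W=\mathscr A$ and $\gamma_w=w(1)\delta_1-w(0)\delta_0$. Our dual program $(P^*)$ is to maximize over $\mathscr W\times\mathbb R^N$ the function

$$D(w,\lambda)=-\int_\Omega\phi^*(\operatorname{div}w-A^t\lambda,w)\,dt-\langle\lambda,b\rangle+m\gamma_w^+(\partial\Omega)-M\gamma_w^-(\partial\Omega).$$

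The first lemma is proved in the Appendix. For Dirichlet problems compare Bousquet, Mariconda and Treu (2014).

LEMMA 2.1. *For $x\in\operatorname{dom}I_\phi$ there are $x_k\in\mathscr D$ with $x_k\to x$ in $W^{1,1}$ and $\limsup I_\phi(x_k)\le I_\phi(x)$. If $x$ and $\hat x$ take values in a closed interval, the $x_k$ can be chosen with values in it.*

REMARK. Boundedness of $x$ is used only in this lemma. The Appendix shows that it can be dropped if, for some $C$,

$$\phi(\xi,0)\le C(1+|\xi|+|\eta|+|\phi(\xi,\eta)|)\quad\text{whenever }|\xi|\ge C.\tag{2.1}$$

So under (2.1), and in particular under (S), all results also hold with $\mathscr A=W^{1,1}(\Omega)$.

LEMMA 2.2. *If $D(w,\lambda)>-\infty$ and $x\in\operatorname{dom}I_\phi$, then*

$$L(x;\lambda)-D(w,\lambda)\ge\int_\Omega E(x;\operatorname{div}w-A^t\lambda,w)\,dt\ge0 .$$

PROOF. For $x\in\mathscr D$, Definition 2.1 with $h=x$ gives

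$$L(x;\lambda)-D(w,\lambda)=\int_\Omega E(x;\operatorname{div}w-A^t\lambda,w)\,dt+\langle\gamma_w^+,x-m\rangle+\langle\gamma_w^-,M-x\rangle,\tag{2.2}$$

and all terms on the right are nonnegative. The general case follows from Lemma 2.1 and Fatou's lemma. □

The next lemma is the classical duality with measures.

LEMMA 2.3. *Let $\nu$ be a signed measure and $\beta\in\mathbb R$, with $I_\phi(x)-\langle\nu,x\rangle\ge\beta$ on $\mathscr D$. Then there are $p\in L^1(\Omega)$, $w\in L^1(\Omega;\mathbb R^d)$ and a Lebesgue-singular signed measure $\mu$ such that*

$$\int_\Omega(ph+w\cdot\nabla h)\,dt=\langle\nu+\mu,h\rangle\quad(h\in C^1(T)),\qquad -\int_\Omega\phi^*(p,w)\,dt+m\mu^+(T)-M\mu^-(T)\ge\beta .$$

PROOF. The functional $J(y)=\int\phi(y)\,dt$ on $C(T;\mathbb R^{1+d})$ is convex, and continuous at $(\hat x,\nabla\hat x)$. Fenchel duality yields a vector measure $\sigma=(\sigma_0,\sigma_1)$ with $J^*(\sigma)\le-\beta$ and

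$$\langle\sigma_0,h\rangle+\langle\sigma_1,\nabla h\rangle=\langle\nu,h\rangle,\qquad h\in C^1(T).$$

Write $\sigma=(p,w)\,dt+\sigma^s$ with $\sigma^s$ singular. Since $\operatorname{dom}\phi$ has interior points and Lebesgue measure has support $T$, Theorem 5 of Rockafellar (1971) gives

$$J^*(\sigma)=\int_\Omega\phi^*(p,w)\,dt+\int_T\chi\Big(\frac{d\sigma^s}{d|\sigma^s|}\Big)\,d|\sigma^s|,$$

where $\chi$ is the support function of $\operatorname{dom}\phi$.

Under (H1), $\chi(r,s)=+\infty$ for $s\ne0$, so $\sigma_1^s=0$. For $d=1$, the choice $h(t)=\int_0^tg$ gives $|\langle\sigma_1,g\rangle|\le C\|g\|_1$ for all $g\in C(T)$, so again $\sigma_1^s=0$. Since $\chi(r,0)=Mr^+-mr^-$, we may take $\mu=-\sigma_0^s$. □

**3. Duality.** We can now state the main result.

THEOREM 3.1. *Assume* (H1) *or* (H2). *Let $V(P)$ be finite and let $\lambda$ be a multiplier.*

(a) *There is $w\in\mathscr W$ with $D(w,\lambda)=V(P)$. Thus $(P^*)$ is attained without a gap.*

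(b) *Under* (S), *$w$ can be chosen with $\gamma_w=0$.*

(c) *For every such $w$ and every solution $\bar x$ of $(P)$,*

$$(\operatorname{div}w-A^t\lambda,\;w)\in\partial\phi(\bar x,\nabla\bar x)\quad\text{a.e.}$$

Call the end $m$ *regular* if it is finite and $\partial\phi(\xi,0)\ne\emptyset$ for all $\xi>m$ close to $m$. Define regularity of $M$ in the same way. Under (H1), every finite end is regular. The same holds under (S), because then $(r,0)\in\partial\phi(\xi,0)$ whenever $r$ is a subgradient of $\phi(\cdot,0)$ at $\xi$. At regular ends, let $r_m\in[-\infty,\infty)$ and $r_M\in(-\infty,\infty]$ be the limits of the slopes of $\phi(\cdot,0)$.

THEOREM 3.2. *In Theorem* 3.1, *suppose that* (H1) *or* (S) *holds, and put $U=A^t\lambda$. Then $w$ can be chosen, together with some $p\in L^1(\Omega)$, so that for every solution $\bar x$ of $(P)$ we have, almost everywhere, $(p,w)\in\partial\phi(\bar x,\nabla\bar x)$ and*

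$$-(U+r_m)^+\mathbf 1_{\{\bar x=m\}}\le\operatorname{div}w-U-p\le(U+r_M)^-\mathbf 1_{\{\bar x=M\}}.\tag{3.1}$$

*Moreover, $p$ is the largest $r$ with $(r,w)\in\partial\phi(m,0)$ a.e. on $\{\bar x=m\}$, and the smallest $r$ with $(r,w)\in\partial\phi(M,0)$ a.e. on $\{\bar x=M\}$. Terms belonging to an infinite end are omitted.*

For the proofs, put

$$F(x)=I_\phi(x)+\int_\Omega Ux\,dt,\qquad \alpha=V(P)+\langle\lambda,b\rangle.$$

Then $\alpha=\inf_{\mathscr A}F=\inf_{\mathscr D}F$ by Lemma 2.1. We move the regular ends inward. Let $m_\epsilon=m+\epsilon$ if $m$ is regular, and $m_\epsilon=-\infty$ otherwise. Likewise let $M_\epsilon$ be $M-\epsilon$ or $+\infty$. For small $\epsilon>0$ we have $m_\epsilon<\hat x<M_\epsilon$ on $T$, and we set

$$\alpha(\epsilon)=\inf\{F(x):x\in\mathscr D,\ m_\epsilon\le x\le M_\epsilon\}\ge\alpha .$$

At regular ends choose $(r,s)\in\partial\phi(m_\epsilon,0)$ and $(r',s')\in\partial\phi(M_\epsilon,0)$, with $s=s'=0$ under (S). Define

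$$\kappa_1^\epsilon=(U+r)^+dt+(s\cdot n)^+dS,\qquad \kappa_2^\epsilon=(U+r')^-dt+(s'\cdot n)^-dS .$$

At an end that is not regular, the corresponding measure is zero and the terms involving it are omitted.

LEMMA 3.3. *There are measures $0\le\nu_i^\epsilon\le\kappa_i^\epsilon$ such that*

$$F(x)\ge\alpha(\epsilon)+\langle\nu_1^\epsilon,x-m_\epsilon\rangle+\langle\nu_2^\epsilon,M_\epsilon-x\rangle,\qquad x\in\mathscr D.\tag{3.2}$$

PROOF. For $x\in\mathscr D$ put $y=(m_\epsilon-x)^+$ and $z=(x-M_\epsilon)^+$, so that $x+y-z$ is the truncation of $x$ to $[m_\epsilon,M_\epsilon]$. We have

$$\phi(x,\nabla x)\ge\phi(m_\epsilon,0)-ry-s\cdot\nabla y\quad\text{on }\{y>0\},$$
$$\phi(x,\nabla x)\ge\phi(M_\epsilon,0)+r'z+s'\cdot\nabla z\quad\text{on }\{z>0\}.$$

Integrating and using the divergence theorem gives

$$F(x+y-z)\le F(x)+\langle\kappa_1^\epsilon,y\rangle+\langle\kappa_2^\epsilon,z\rangle .$$

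The left side is at least $\alpha(\epsilon)$ by Lemma 2.1. The right side is the maximum of

$$K(x,\theta)=F(x)+\langle\theta_1\kappa_1^\epsilon,m_\epsilon-x\rangle+\langle\theta_2\kappa_2^\epsilon,x-M_\epsilon\rangle$$

over the weak* compact convex set of pairs $\theta_i\in L^\infty(\kappa_i^\epsilon)$ with $0\le\theta_i\le1$. The function $K$ is finite, convex in $x$, and affine and weak* continuous in $\theta$. By the minimax theorem of Fan (1953), $\max_\theta\inf_xK=\inf_x\max_\theta K\ge\alpha(\epsilon)$. Take $\nu_i^\epsilon=\theta_i\kappa_i^\epsilon$ for a maximizing $\theta$. □

PROOF OF THEOREM 3.1. *Step 1: a reaction of maximal mass.* Let $c_\epsilon=\nu_1^\epsilon(T)+\nu_2^\epsilon(T)$. Taking $x=\hat x$ in (3.2) shows that $c_\epsilon$ stays bounded as $\epsilon\to0$. Rewrite (3.2) as

$$F(x)\ge\alpha(\epsilon)-\epsilon c_\epsilon+\langle\nu_1^\epsilon,x-m\rangle+\langle\nu_2^\epsilon,M-x\rangle .$$

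The last two terms are nonnegative on $\mathscr D$, so

$$\alpha(\epsilon)\le\alpha+\epsilon c_\epsilon.\tag{3.3}$$

Along a sequence $\epsilon\to0$, fixed from now on, $\nu_i^\epsilon\to\nu_i$ weak*. Since $T$ is compact, $c_\epsilon\to c=\nu_1(T)+\nu_2(T)$. In the limit,

$$F(x)\ge\alpha+\langle\nu_1,x-m\rangle+\langle\nu_2,M-x\rangle,\qquad x\in\mathscr D.$$

Testing $\nu_i^\epsilon\le\kappa_i^\epsilon$ with functions of compact support in $\Omega$ shows that $\nu_i=f_i\,dt$ on $\Omega$, where

$$0\le f_1\le(U+r_m)^+,\qquad 0\le f_2\le(U+r_M)^-.\tag{3.4}$$

Under (S) the $\kappa_i^\epsilon$ have uniformly bounded densities on $T$, so the $\nu_i$ do not charge $\partial\Omega$.

*Step 2: representation.* Apply Lemma 2.3 with $\nu=\nu_1-\nu_2-U\,dt$ and $\beta=\alpha-m\nu_1(T)+M\nu_2(T)$. We obtain $p,w,\mu$ with

$$\int_\Omega\big((p+U)h+w\cdot\nabla h\big)\,dt=\langle\nu_1-\nu_2+\mu,h\rangle,\qquad h\in C^1(T),\tag{3.5}$$

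$$-\int_\Omega\phi^*(p,w)\,dt+m(\nu_1+\mu^+)(T)-M(\nu_2+\mu^-)(T)\ge\alpha.\tag{3.6}$$

In particular $\mu^+=0$ if $m=-\infty$, and $\mu^-=0$ if $M=+\infty$. Taking $h=x\in\mathscr D$ in (3.5) and using (3.6), we get

$$F(x)\ge\alpha+\int_\Omega E(x;p,w)\,dt+\langle\nu_1+\mu^+,x-m\rangle+\langle\nu_2+\mu^-,M-x\rangle.\tag{3.7}$$

*Step 3: regular ends carry no singular measure.* Let $c'$ be the sum of those of the masses $\mu^+(T)$, $\mu^-(T)$ that belong to regular ends. Restricting (3.7) to $m_\epsilon\le x\le M_\epsilon$ gives

$$\alpha(\epsilon)\ge\alpha+\epsilon(c+c').$$

By (3.3), $c'\le c_\epsilon-c\to0$. Hence $c'=0$. Under (H1) or (S), this means $\mu=0$.

*Step 4: the remaining ends.* Suppose some finite end is not regular, so that $d=1$. We arrange that $\mu$ is carried by $\{0,1\}$ while (3.5) and (3.6) still hold.

First suppose that $\operatorname{int}\operatorname{dom}\phi$ contains a point $(\xi_0,0)$. If $m$ is finite and not regular, then $(m,0)\notin\operatorname{cl}\operatorname{dom}\phi$, since otherwise $(m,\xi_0]\times\{0\}$ would lie in the interior. So for some $\delta>0$ the convex set $\operatorname{dom}\phi\cap\{\xi\le m+\delta\}$ lies in $\{\eta>\delta\}$ or in $\{\eta<-\delta\}$.

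In the first case every $x\in\mathscr D$ has $x'\ge\delta$ a.e. where $x\le m+\delta$, and therefore $x(t)\ge m+\delta t$. In the second case $x(t)\ge m+\delta(1-t)$. Taking the infimum over $\mathscr D$ in (3.7) gives $\int\min(t,1-t)\,d\mu^+=0$. The end $M$ is treated in the same way.

Now suppose that $\operatorname{int}\operatorname{dom}\phi$ misses the axis $\eta=0$. After the reflection $t\mapsto1-t$, if necessary, $\operatorname{dom}\phi\subset\{\eta\ge0\}$. Then $\phi^*(r,\cdot)$ is nondecreasing. Put

$$\tilde\mu=\mu^+(T)\delta_0-\mu^-(T)\delta_1,\qquad k(t)=\mu^+((t,1])+\mu^-([0,t))\ge0 .$$

By Fubini's theorem, $\langle\mu,h\rangle=\langle\tilde\mu,h\rangle+\int kh'\,dt$. Replacing $(w,\mu)$ by $(w-k,\tilde\mu)$ therefore preserves (3.5). It also preserves (3.6), because $\phi^*(p,w-k)\le\phi^*(p,w)$.

*Step 5: the dual value.* In all cases $\mu$ is now carried by $\partial\Omega$. By (3.5), $w\in\mathscr W$ and

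$$\operatorname{div}w=U+p-f_1+f_2,\qquad \gamma_w=\gamma_1-\gamma_2,\tag{3.8}$$

where $\gamma_1=\nu_1|_{\partial\Omega}+\mu^+$ and $\gamma_2=\nu_2|_{\partial\Omega}+\mu^-$. Since $m\le\xi\le M$ on $\operatorname{dom}\phi$,

$$\phi^*(p-f_1+f_2,w)\le\phi^*(p,w)-mf_1+Mf_2 .$$

Since $\gamma_1-\gamma_w^+=\gamma_2-\gamma_w^-\ge0$ and $m<M$,

$$m\gamma_w^+(\partial\Omega)-M\gamma_w^-(\partial\Omega)\ge m\gamma_1(\partial\Omega)-M\gamma_2(\partial\Omega).$$

Together with (3.6), these inequalities give $D(w,\lambda)\ge\alpha-\langle\lambda,b\rangle=V(P)$. Lemma 2.2 gives $D\le V(P)$ everywhere, which proves (a).

Under (S) we have $\gamma_1=\gamma_2=0$, which proves (b). For (c), Lemma 2.2 shows that $E(\bar x;\operatorname{div}w-U,w)=0$ a.e., and this is the stated inclusion. □

PROOF OF THEOREM 3.2. We use $p$ and $w$ from the preceding proof, where now $\mu=0$. We have $F(\bar x)=\alpha$. Apply (3.7) to the approximations of $\bar x$ from Lemma 2.1. By Fatou's lemma,

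$$\int_\Omega\big(E(\bar x;p,w)+f_1(\bar x-m)+f_2(M-\bar x)\big)\,dt\le0 .$$

Each summand therefore vanishes a.e. This gives the inclusion and, with (3.4) and (3.8), the estimate (3.1).

We have $\nabla\bar x=0$ a.e. on $\{\bar x=m\}$. On this set let $g(t)$ be the largest number in $[0,1]$ with $(p+g,w)\in\partial\phi(m,0)$, and let $g=0$ elsewhere. The function $g$ is measurable, since $\partial\phi(m,0)$ is closed and convex. For $x\in\mathscr D$, a.e. on $\{\bar x=m\}$,

$$E(x;p,w)=\phi(x,\nabla x)-\phi(m,0)-p(x-m)-w\cdot\nabla x\ge g\,(x-m).$$

So (3.7) gives $\alpha(\epsilon)\ge\alpha+\epsilon(c+\int g\,dt)$. As in Step 3, $g=0$ a.e., and $p$ is maximal. The argument at $M$ is symmetric. □

**4. Special cases.** We first return to the setting of BLN, where $d=1$ and $\operatorname{dom}\phi$ has interior points. Their dual program $(P_2^*)$ maximizes $\inf_{x\in\mathscr A,\,y\in L^1}L_2(x,y;w,\lambda)$ over $w\in L^\infty$ and $\lambda\in\mathbb R^N$, where

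$$L_2(x,y;w,\lambda)=\int_0^1\big(\phi(x,y)+w(x'-y)\big)\,dt+\langle\lambda,Ax-b\rangle .$$

Their constraint qualification $(CQ_2)$ asks that $(0,b)$ be an algebraic interior point, relative to the closed affine hull, of

$$Z=\{(x'-y,Ax):x\in\mathscr A,\ y\in L^1,\ \phi(x,y)\in L^1\}.$$

COROLLARY 4.1. *In this setting, if $V(P)$ is finite and $(CQ_2)$ holds, then $(P_2^*)$ has an optimal solution with $w$ absolutely continuous.*

PROOF. By $(CQ_2)$, every segment from a point $(0,b')\in Z$ to $(0,b)$ can be prolonged within $Z$. This gives $(CQ_1)$.

To verify (H2), fix $(\xi,\eta)\in\operatorname{int}\operatorname{dom}\phi$. Constant pairs near $(\xi,\eta)$ show that $(1,0)$ is a direction of the affine hull of $Z$. So there are $\rho>0$ and a pair $(x,y)$, with values a.e. in $\operatorname{dom}\phi$, such that $x'-y=\rho\eta$. For $X=(x+\rho\xi)/(1+\rho)$ we have

$$(X,X')=\frac{(x,y)+\rho(\xi,\eta)}{1+\rho}.$$

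Hence, for some $\delta>0$, the values of $(X,X')$ lie a.e. in the closed convex set of centres of open $\delta$-balls contained in $\operatorname{dom}\phi$. So do its continuous averages $(X_k,Y_k)$ over $T\cap[t-1/k,t+1/k]$. Both $X_k$ and $X(0)+\int_0^tY_k$ tend uniformly to $X$. For large $k$, the latter function serves as $\hat x$.

Take $(w,\lambda)$ from Theorem 3.1. Integration by parts and the Fenchel inequality give $L_2(x,y;w,\lambda)\ge D(w,\lambda)=V(P)$ for all $x,y$. By weak duality, $(w,\lambda)$ solves $(P_2^*)$. □

BLN also consider the restricted dual $(Q)$, which maximizes $D(w,\lambda)$ over $\lambda$ and $w\in\mathscr A$ with $w(0)=w(1)=0$. They expected it to have the same value as $(P_2^*)$. Let $\Sigma$ be the interval of those $s$ for which $\phi^*(r,s)<\infty$ for some $r$.

PROPOSITION 4.2. *Let $d=1$, with the hypotheses of Theorem* 3.1. *Then $V(Q)=V(P)$ if $0\in\operatorname{cl}\Sigma$, and $V(Q)=-\infty$ otherwise. Under* (S), *$(Q)$ is attained.*

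PROOF. If $D(w,\lambda)$ is finite, then $w$ takes its values in $\operatorname{cl}\Sigma$. This settles the case $0\notin\operatorname{cl}\Sigma$. The last assertion is Theorem 3.1(b).

Let $0\in\operatorname{cl}\Sigma$. By Theorem 3.1(a), it suffices to show that an end value of any $w$ with $D(w,\lambda)$ finite can be changed to $0$ at arbitrarily small cost. By the symmetries $t\mapsto1-t$ and $x\mapsto-x$, we need only treat $w(0)<0$. Then $m$ is finite.

Put $s_1=\min w$, so that $(s_1,0)\subset\Sigma$. Piecewise linear interpolation on a locally finite grid gives continuous functions $r,k$ on $(s_1,0)$ with $\phi^*(r(s),s)\le k(s)$. For large $j$ put $\rho(s)=j(1+|r(s)|+|k(s)|+\|U\|_\infty)$, and define $z(t)$ by $t=\int_{z(t)}^0ds/\rho(s)$.

The function $z$ is absolutely continuous, satisfies $z'=-\rho(z)$, and falls from $0$ to $s_1$ in time at most $|s_1|/j$. It therefore meets $w$ at some $t_j\le|s_1|/j$. Since $z'-U\le r(z)$,

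$$\phi^*(z'-U,z)\le k(z)+m\big(z'-U-r(z)\big),$$

and hence

$$\int_0^{t_j}\phi^*(z'-U,z)\,dt\le m\,w(t_j)+(1+|m|)|s_1|/j\longrightarrow m\,w(0).$$

The end $t=0$ contributes exactly $-m\,w(0)$ to $D(w,\lambda)$. So replacing $w$ by $z$ on $[0,t_j]$ lowers $D$ by at most $o(1)$. □

We now let $d$ be arbitrary and consider the Csiszár integrands. For a convex $\psi:\mathbb R^d\to\mathbb R$, let $\phi$ be the lower semicontinuous hull of $\xi\psi(\eta/\xi)$, $\xi>0$. Conditions (H1) and (2.1) hold with $m=0$ and $M=+\infty$, and we pose $(P)$ in $W^{1,1}(\Omega)$. The conjugate $\phi^*$ is the indicator function of $\partial\phi(0,0)=\{r+\psi^*(s)\le0\}$, and

$$\partial\phi(\xi,\eta)=\{(-\psi^*(s),s):s\in\partial\psi(\eta/\xi)\},\qquad\xi>0.\tag{4.1}$$

So whenever a solution and a multiplier exist, Theorem 3.2 gives $p=-\psi^*(w)$ and

$$0\le A^t\lambda-\operatorname{div}w-\psi^*(w)\le(A^t\lambda+\psi(0))^+\mathbf 1_{\{\bar x=0\}} .$$

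For superlinear $\psi$ the contact set disappears.

THEOREM 4.3. *Let $\psi:\mathbb R^d\to\mathbb R$ be convex, with $\psi(q)/|q|\to\infty$ as $|q|\to\infty$. Suppose that $1\in\operatorname{lin}\{a_1,\dots,a_N\}$, and that $b=Ax_0$ for some $x_0\in L^1(\Omega)$ with $x_0>0$ a.e.*

(a) *Program $(P)$ has a solution, and every solution $\bar x$ has $\operatorname{ess\,inf}\bar x>0$.*

(b) *$V(P)=\max\{-\langle\lambda,b\rangle:\ w\in\mathscr W,\ \gamma_w=0,\ \operatorname{div}w+\psi^*(w)=A^t\lambda\}$.*

(c) *Every maximizer in* (b) *satisfies $\nabla\log\bar x\in\partial\psi^*(w)$ a.e. If $\psi$ is strictly convex, $\bar x$ is unique.*

For $d=1$, compare Proposition 4.5 and Corollary 4.8 of BLN. For $\psi(q)=|q|^p$, the substitution $x=y^p$ reduces positivity to a classical fact about first eigenfunctions. In general no such substitution is available, and we use a level set argument in the manner of Talenti (1976).

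PROOF. *Multiplier and existence.* The closure of the convex cone $\mathcal C=A(\operatorname{dom}I_\phi)$ contains $Ax$ for every nonnegative $x\in L^1$. If $b\notin\operatorname{ri}\mathcal C$, some $\lambda$ is nonnegative and not identically zero on $\mathcal C$, and vanishes at $b$. Then $A^t\lambda\ge0$ and $\int x_0A^t\lambda=0$, so $A^t\lambda=0$, a contradiction. Thus $(CQ_1)$ holds.

For each $K\ge0$ there is $C_K$ with $\phi(\xi,\eta)\ge K|\eta|-C_K\xi$. The constraints fix $\int x>0$. Hence $V(P)$ is finite, and a minimizing sequence is bounded in $W^{1,1}$ and relatively compact in $L^1$. Since $K$ is arbitrary, its gradients are uniformly integrable. Weak compactness and weak lower semicontinuity give a solution.

*Positivity.* Let $\bar x$ be any solution and $\lambda$ a multiplier, so that $\bar x$ minimizes $F$. Put

$$g=\phi(\bar x,\nabla\bar x)+U\bar x,\qquad \omega(k)=|\{\bar x\le k\}|,\qquad C=|\psi(0)|+\|U\|_\infty .$$

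After enlarging $C_K$ we have $g\ge K|\nabla\bar x|-C_K\bar x$. Also $g=0$ a.e. on $\{\bar x=0\}$. Comparing $\bar x$ with $\max(\bar x,k)$ for $k>0$ gives

$$\int_{\{\bar x\le k\}}g\,dt\le Ck\,\omega(k).\tag{4.2}$$

Therefore

$$K\,\|\nabla\min(\bar x/k,1)\|_1\le C|\Omega|+C_K|\{0<\bar x\le k\}| .$$

Let $k\to0$ and then $K\to\infty$. It follows that $\mathbf 1_{\{\bar x>0\}}$ has zero gradient. As $\Omega$ is connected and $\int\bar x>0$, we get $\bar x>0$ a.e., that is, $\omega(0+)=0$.

For $0<h<k$ let $B=\{h<\bar x\le k\}$. Compare $\bar x$ with the function equal to $(k/h)\bar x$ on $\{\bar x\le h\}$, to $k$ on $B$, and to $\bar x$ elsewhere. By the homogeneity of $\phi$,

$$\int_Bg\,dt\le\Big(\frac kh-1\Big)\int_{\{\bar x\le h\}}g\,dt+Ck|B| .$$

With (4.2) and $K=1$ this yields a constant $C'$ such that

$$\int_B|\nabla\bar x|\,dt\le C'\big[(k-h)\omega(h)+k(\omega(k)-\omega(h))\big].$$

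Suppose that $\omega>0$ on $(0,\infty)$. If $\omega(k)\le|\Omega|/2$, the coarea formula and the relative isoperimetric inequality bound the left side below by $c_\Omega(k-h)\omega(h)^{1-1/d}$, with $c_\Omega>0$. For small $k$ we have $C'\omega(h)^{1/d}\le c_\Omega/2$, so the first term on the right can be absorbed. Letting $k\downarrow h$, we obtain

$$\big(\omega^{1/d}\big)'(h)\ge\frac{c_\Omega}{2dC'h}\quad\text{for almost all small }h.$$

This is impossible, since the derivative of a bounded monotone function is integrable. Hence $\bar x\ge\delta$ a.e. for some $\delta>0$, which proves (a).

*The dual.* Take $w$ from Theorem 3.1. Part (c) of that theorem and (4.1) give $\operatorname{div}w+\psi^*(w)=A^t\lambda$. We have $\gamma_w^-=0$ because $M=+\infty$. By Lemma 2.1 with $\hat x=\delta$, we can approximate $\bar x$ by functions $x_k\ge\delta$, and (2.2) then gives $\delta\gamma_w^+(\partial\Omega)\le0$. So $\gamma_w=0$. Every pair admitted in (b) has $D(w,\lambda)=-\langle\lambda,b\rangle$, and (b) follows from Lemma 2.2.

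The same lemma and (4.1) give the inclusion in (c). If $\psi$ is strictly convex, $\partial\psi^*$ is at most single valued. So $w$ determines $\nabla\log\bar x$, and the mass constraint determines $\bar x$. □

**Conclusion.** For scalar autonomous convex integrands satisfying (H1) or (H2), every multiplier of the moment constraints extends to a dual solution with no interior singular part. In one variable this covers the whole setting of BLN. In several variables we have not treated integrands that constrain the gradient.

**5. Examples.** Let $d=1$, let $c$ be the Cantor function, and put $w_0(t)=t-c(t)$. Then $|w_0|\le1$, and

$$\int_0^1(x+w_0x')\,dt=\int_0^1x\,dc,\qquad x\in\mathscr A.\tag{5.1}$$

The first two examples have no moment constraints.

**Example 5.1.** *A selection is necessary.* Let $\phi(\xi,\eta)=\xi+|\eta|$ for $\xi\ge0$, and $+\infty$ otherwise. Then $V(P)=0$. By (5.1), $L_2(x,y;w_0)\ge0$ for all $x,y$. So $w_0$ solves $(P_2^*)$ although it is not absolutely continuous. The function $w=0$ is another solution.

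**Example 5.2.** *Autonomy cannot be dropped.* Let $\phi(t,\xi,\eta)=\xi+w_0(t)\eta+\eta^2/2$ for $\xi\ge0$, and $+\infty$ otherwise. This integrand depends continuously on $t$. By (5.1), $V(P)=0$ and $w_0$ solves $(P_2^*)$. Since $L_2(0,w-w_0;w)=-\frac12\|w-w_0\|_2^2$, there is no other solution.

**Example 5.3.** *The boundary terms are needed.* Let $\phi(\xi,\eta)=(\eta-1)^2/2$ for $\xi\ge0$, and $+\infty$ otherwise, with $N=1$, $a_1=1$ and $b_1=1/6$. For $\bar x=t^2/2$ and $w=t-1$ we have $I_\phi(\bar x)=D(w,1)=1/6$, so both are optimal. By Theorem 3.1(c), every optimal $w$ equals $\bar x'-1$, and hence has $w(0)=-1$. Thus $(Q)$ has the right value but no solution.

If instead $\phi(\xi,\eta)=\eta$ for $0\le\xi\le1$, and $+\infty$ otherwise, with $b_1=1/2$, then $(CQ_2)$ holds and $V(P)=-1$. Here $\Sigma=\{1\}$, so $V(Q)=-\infty$.

**Appendix.**

PROOF OF LEMMA 2.1. Subtracting an affine minorant, we may assume $\phi\ge0$. Put $g=\phi(x,\nabla x)\in L^1(\Omega)$.

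Since $\Omega$ is Lipschitz, there are a finite open cover $(O_j)$ of $T$ and vectors $e_j$ such that the ball $B(t+\delta e_j,\delta)$ lies in $\Omega$ for all $t\in O_j\cap T$ and all small $\delta$. Let $(\theta_j)$ be a smooth partition of unity on $T$ subordinate to this cover. Let $x_{j\delta}(t)$ and $g_{j\delta}(t)$ be the averages of $x$ and $g$ over that ball with respect to a standard mollifier. On $O_j\cap\Omega$ we have $x_{j\delta}\to x$ in $W^{1,1}$ and $g_{j\delta}\to g$ in $L^1$. By Jensen's inequality, $\phi(x_{j\delta},\nabla x_{j\delta})\le g_{j\delta}$ there.

For $0<\tau<1$ put

$$y=(1-\tau)\sum_j\theta_jx_{j\delta}+\tau\hat x\in C^1(T),\qquad R_\delta=\sum_j(x_{j\delta}-x)\nabla\theta_j .$$

Since $\sum_j\nabla\theta_j=0$ on $\Omega$, convexity gives

$$\phi(y,\nabla y)\le(1-\tau)\sum_j\theta_jg_{j\delta}+\tau\,\phi\Big(\hat x,\nabla\hat x+\frac{1-\tau}{\tau}R_\delta\Big).$$

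Under (H1), $R_\delta$ is uniformly bounded and tends to $0$ in $L^1$, and $\phi(\hat x,\cdot)$ is finite and continuous. Under (H2), $x$ is continuous, so $R_\delta\to0$ uniformly. In both cases

$$\limsup_{\delta\to0}I_\phi(y)\le(1-\tau)I_\phi(x)+\tau I_\phi(\hat x),$$

and $y\to(1-\tau)x+\tau\hat x$ in $W^{1,1}$. A diagonal sequence with $\tau\to0$ has the required properties. The values of $y$ are averages of values of $x$ and $\hat x$, which gives the last assertion of the lemma.

Finally, assume (H1) and (2.1), and let $x\in W^{1,1}(\Omega)$ be unbounded with $I_\phi(x)<\infty$. For large $k$, convexity gives $\phi(\pm k,0)\le\phi(\hat x,0)+\phi(x,0)$ on $\{\pm x>k\}$. By (2.1), the right side is integrable on $\{|x|\ge C\}$. So the truncations of $x$ to $[-k,k]$ converge to $x$ in $W^{1,1}$, and their values of $I_\phi$ converge to $I_\phi(x)$. The bounded case now applies. □
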